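# Extremal Depths for Noisy Multivariate Functional Data Collapse to the Least Informative Time and Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

The local and global multivariate functional extremal depths of Qu, Dai and Genton are computed from raw, irregularly timed measurements. Their limits under measurement error are determined in this paper. For $N$ Gaussian curves, each observed at $T$ random times with Gaussian errors of size $\sigma$, both sample depths have the same limit, which is governed by $\eta=\lim\sigma\sqrt{2\log T}$. This limit is the extremal depth of the error-free curves if and only if $\eta=0$ or the signal-to-noise ratio is the same at all times and in all directions. At a fixed noise level, the ranking uses only the times and directions where that ratio is smallest. If the minimizer is unique up to sign, a whole multivariate curve is ranked by one linear combination at one instant, and a gross outlier can have limiting depth one. The result covers the sample halfspace depth, estimated means and covariances, and ties, and it allows $T$ to exceed every power of $N$. In addition, a sharp boundary for outlier detection is obtained, and a blind spot of the global depth is established for arbitrary distributions of the curves.

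## 1 Introduction

A functional depth orders curves from the center outwards, and thereby supplies medians, central regions and outlier rules. Many functional depths start from a pointwise depth, such as the halfspace depth (Tukey 1975), and they fall into two families. Integrated depths average the pointwise values (Fraiman and Muniz 2001, Claeskens et al. 2014). Infimal and extremal depths give priority to the smallest values (Mosler and Polyakova 2012, Narisetty and Nair 2016, Myllymäki et al. 2017). The second family is meant to notice a curve that misbehaves anywhere in its domain.

Qu et al. (2022) brought the extremal depth to multivariate curves on irregular grids. Their local version compares an observation with those made at nearby times. Their global version normalizes the observations and pools them across time. Their model includes independent measurement errors, and they deliberately avoid reconstructing the curves, because reconstruction can erase outlying features. They recommend the global extremal depth for outlier detection.

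This raises a question: what does the extremal depth of a noisy record measure when the grid becomes dense? The consistency theorems of Narisetty and Nair (2016) and Qu et al. (2022) are stated for continuous sample paths, as is the study of non-integrated depths by Gijbels and Nagy (2015). Nagy and Ferraty (2019) and Sguera and López-Pintado (2021) allow noisy data, but first estimate the curves. We know of no limit theory for the extremal ranking of the raw records.

We determine this limit. The shallowest observation of a curve is produced by one of its largest errors. After normalization, such an error is most conspicuous where the signal is weakest, so the ranking is eventually decided there alone.

The mechanism has classical relatives. Gaussian extremes localize where the variance is largest (Piterbarg 1996), and large Gaussian samples have a deterministic limit shape (Goodman 1988, Davydov 2011). The surviving direction is the maximum noise fraction component of Green et al. (1988). These facts do not settle the question, because the ranking depends on levels at which sample depths need not approximate population depths. When $T$ is a large power of $N$, typical curves tie at the lowest possible local depth. The global depths are then controlled by a few extreme subjects, as in the frozen phase of the model of Derrida (1985). We treat both effects.

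Section 2 defines the depths and gives their limits. Section 3 draws the consequences for outlier detection, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Definitions and Properties of Extremal Depths under Measurement Error

### 2.1 Notation

The record $Y_i$ of subject $i$ consists of times $t_{ik}\in[0,1]$ and observations
$$
Y_{ik}=X_i(t_{ik})+\sigma\epsilon_{ik}\in\mathbb R^p,\qquad i=1,\dots,N,\quad k=1,\dots,T.
$$
We call $X_i$ the signal. The dimension $p\ge1$ is fixed, and $\bar\Phi$ is the standard normal survival function.

**Condition (A).** The $X_i$ are independent copies of a Gaussian process $X$ with continuous paths and mean $\mu$. The matrix $\Gamma(t)=\operatorname{var}X(t)$ is positive definite for all $t$. Moreover, $\mathrm E|X(t)-X(t')|^2\le C|t-t'|^{2\gamma}$ for some $\gamma\in(0,1]$.

**Condition (B).** The times are i.i.d. with a density $g$ such that $\inf g>0$. The errors are i.i.d. $\mathcal N(0,V)$ with $V$ positive definite. Signals, times and errors are independent.

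**Condition (C).** As $N\to\infty$, the sequences $T\to\infty$ and $\sigma\in(0,1]$ satisfy
$$
\log\log T=o\big(\sqrt{\log N}\big),\qquad \sigma\sqrt{2\log T}\to\eta\in[0,\infty].
$$

The growth restriction permits $T=N^{\log N}$, as well as arbitrarily slow growth of $T$. A fixed noise level corresponds to $\eta=\infty$.

### 2.2 Population Definitions

Throughout, $(t,u)$ ranges over $[0,1]\times\{u:u^\top Vu=1\}$. Define
$$
s(t,u)=\{u^\top\Gamma(t)u\}^{1/2},\qquad s_*=\min s,\qquad \mathcal M=\{(t,u):s(t,u)=s_*\}.
$$
The signal-to-noise ratio at time $t$ in direction $u$ is $s(t,u)/\sigma$, so $\mathcal M$ is the set of least informative pairs. For a continuous curve $x$, let
$$
z_x(t,u)=\frac{u^\top\{x(t)-\mu(t)\}}{s(t,u)}.
$$

**Definition 1 (Penalized Extremal Depth, Population Version).** For $0\le\eta<\infty$, let
$$
m_\eta(x)=\max_{t,u}\Big[z_x(t,u)-\eta\Big\{\frac1{s_*}-\frac1{s(t,u)}\Big\}\Big],
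$$
and let $m_\infty(x)=\max_{\mathcal M}z_x$. For $\eta\in[0,\infty]$, put
$$
\mathrm{MFED}_\eta(x)=P\{m_\eta(X)\ge m_\eta(x)\}.
$$

The halfspace depth of $x(t)$ with respect to the law of $X(t)$ is $\bar\Phi\{\max_u z_x(t,u)\}$. Its minimum over time is $\bar\Phi\{m_0(x)\}$, and $m_0(X)$ has a continuous distribution. Hence $\mathrm{MFED}_0$ is the multivariate functional extremal depth of the error-free process.

### 2.3 Finite Sample Definitions

Following Qu et al. (2022), sort the $NT$ observations by time and cut them into $T$ bins of $N$ observations. Let $\hat\mu_j$ and $\hat\Sigma_j$ be the sample mean and covariance in bin $j$. For an observation in that bin, put $\hat Z_{ik}=\hat\Sigma_j^{-1/2}(Y_{ik}-\hat\mu_j)$. The halfspace depth of a point in a sample is the smallest proportion of the sample in a closed halfspace containing the point.

**Definition 2 (Local and Global Extremal Depths, Finite Sample Version).** The *local* pointwise depth $d_{ik}$ is the halfspace depth of $Y_{ik}$ in its bin. The *global* pointwise depth $d_{ik}$ is the halfspace depth of $\hat Z_{ik}$ among all $NT$ normalized observations. In either case, let $\Psi_i(r)=T^{-1}\#\{k:d_{ik}\le r\}$. Write $Y_i\prec Y_j$ if $\Psi_i(r)>\Psi_j(r)$ at the smallest $r$ where the two functions differ, and put
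$$
\mathrm{MFED}^{(N)}(Y_i)=1-N^{-1}\#\{j:Y_i\prec Y_j\}.
$$

**Theorem 1 (Limits of the sample depths).** *Assume Conditions (A)–(C). The following hold for both the local and the global depth.*

1) ***Ordering.*** *If the signals of subjects 1 and 2 are replaced by fixed continuous curves $x$ and $x'$ with $m_\eta(x)>m_\eta(x')$, then $P(Y_1\prec Y_2)\to1$.*

2) ***Depth.*** *If the signal of subject 1 is replaced by a fixed continuous curve $x$, then $\mathrm{MFED}^{(N)}(Y_1)\to\mathrm{MFED}_\eta(x)$ in probability. In the unaltered sample,*
$$
\frac1N\sum_{i=1}^N\big|\mathrm{MFED}^{(N)}(Y_i)-\mathrm{MFED}_\eta(X_i)\big|\to0\quad\text{in probability.}
$$

**Corollary 1.**

1) ***Consistency.*** *The functions $\mathrm{MFED}_\eta$ and $\mathrm{MFED}_0$ coincide if and only if $\eta=0$ or $\Gamma(t)=s_*^2V$ for all $t$.*

2) ***Collapse.*** *If $\mathcal M=\{(t_*,\pm u_*)\}$, then*
$$
\mathrm{MFED}_\infty(x)=2\bar\Phi\Big(\frac{|u_*^\top\{x(t_*)-\mu(t_*)\}|}{s_*}\Big).
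$$

Unless the signal-to-noise ratio is constant, $\sigma^2\log T\to0$ is therefore necessary and sufficient for consistency. At a fixed noise level, however small, refining the grid eventually leads away from the intended ranking.

## 3 Outlier Detection

### 3.1 Detection Boundary

Let $\sigma$ be fixed, and let $h$ be a continuous curve with $u^\top h(t)=0$ on $\mathcal M$. By Theorem 1, a subject with signal $X+h$ has asymptotically uniform depth, whatever the size of $h$. It falls among the 10% least deep curves with limiting probability $0.1$, just as a regular subject does. A subject with signal $\mu+h$ has limiting depth one.

Away from $\mathcal M$, an outlying feature must therefore grow with the grid size to be seen. The next theorem gives the exact scale and constant.

**Theorem 2 (Detection boundary).** *Assume Conditions (A) and (B), with $\sigma\in(0,1]$ fixed, $T\to\infty$ and $T\le N$. Let subject 1 have signal $x+\sqrt{2\log T}\,h$, where $x$ and $h$ are continuous and $h$ vanishes outside a nonempty closed set $I$. Put*
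$$
\kappa=\max_{t\in I,\,u}\frac{u^\top h(t)+\sigma}{\sqrt{s(t,u)^2+\sigma^2}},\qquad \nu_*=\frac{\sigma}{\sqrt{s_*^2+\sigma^2}}.
$$
*For both the local and the global depth, the following limits hold in probability.*

1) *If $\kappa>\nu_*$, then $\mathrm{MFED}^{(N)}(Y_1)\to0$.*

2) *If $\kappa<\nu_*$, then $\mathrm{MFED}^{(N)}(Y_1)\to\mathrm{MFED}_\infty(x)$, as if $h$ were absent.*

### 3.2 Arbitrary Distributions of the Curves

Pooling creates a blind spot even when the signals are not Gaussian or the sample is contaminated. Consider one subject with a continuous signal, times and errors as in Condition (B), and $\sigma=1$. Normalize its observations by any random functions $\hat\mu(t)$ and $\hat\Sigma(t)$ that converge uniformly in probability to continuous functions $\mu(t)$ and $\Sigma(t)$, with $\Sigma(t)$ positive definite. Evaluate the normalized observations with any data-dependent quasi-concave depth on $\mathbb R^p$. The pooled halfspace depth is one example.

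**Theorem 3 (Blind spot of the global depth).** *Let $\nu(t,\theta)=|V^{1/2}\Sigma(t)^{-1/2}\theta|$. Let $I\subset[0,1]$ be a closed set such that*
$$
\max_{t\in I}\nu(t,\theta)<\max_{t\in[0,1]}\nu(t,\theta)\quad\text{for every unit vector }\theta.
$$
*There is $c>0$ such that the following holds with probability tending to one as $T\to\infty$. At least $\lfloor T^c\rfloor$ observations of the subject, made outside $I$, are no deeper than any of its observations in $I$.*

Thus the first $\lfloor T^c\rfloor$ values inspected by the extremal ordering can be found without looking at $I$. Suppose, for example, that $V$ is a multiple of the identity and $\Sigma(t)-\Sigma(t_*)$ is positive definite for $t\ne t_*$. Then $I$ can be any closed set that omits $t_*$.

## 4 Examples

Let $p=2$, $\mu=0$ and $V=\mathrm I_2$. Let the two components of $X$ be independent, with standard deviations $2$ and $1+t$. At every fixed noise level, the limiting depth is $2\bar\Phi(|x^{(2)}(0)|)$. The first component is ignored entirely, and the second is read only at $t=0$. The curve $x(t)=(b,bt)^\top$ has limiting depth one for every $b$.

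Complete collapse is slow, since it is driven by $\sqrt{\log T}$, and finite values of $\eta$ describe its earlier stages. For $p=1$ and $V=1$, every curve in the band
$$
|x(t)-\mu(t)|\le\eta\{s(t)/s_*-1\}
$$
has limiting depth one. To indicate the scale, an error variance of $0.05$ and $T=50$, which are within the settings of Qu et al. (2022), give $\sigma\sqrt{2\log T}\approx0.63$. The score variances in their first two models add up to about $0.92$, so this quantity is comparable to the spread of the signal.

## 5 Discussion

Under measurement error, the extremal depths of raw records converge to a penalized depth. At a fixed noise level, the penalty removes everything except the least informative times and directions.

Integrated depths behave differently. For fixed $\sigma$, Lemma 2 below and the law of large numbers show that the average pointwise depth of a subject with signal $x$ tends to
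$$
\int_0^1\mathrm E\,\bar\Phi\big(|\{\Gamma(t)+\sigma^2V\}^{-1/2}\{x(t)-\mu(t)+\sigma\epsilon\}|\big)\,g(t)\,dt,
$$
which involves every time and direction.

Theorem 1 concerns the full pooled sample. It does not cover the shortcut of Qu et al. (2022) that retains at most 1000 reference points. Non-Gaussian errors and singular $\Gamma(t)$ also remain to be studied. Finally, the threshold in Corollary 1 suggests that averaging many more than $\sigma^2\log T$ neighboring observations would restore consistency, but we have not analyzed that procedure.

## SUPPLEMENTARY MATERIAL

### S.1 Preliminaries

Put
$$
L=\sqrt{2\log T},\qquad a=\sqrt{2\log N},\qquad \ell=\log(NT).
$$
Condition (C) gives $\log\ell=o(a)$, so $\ell$ and $L$ are $N^{o(1)}$. We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ may depend on the model, the fixed curves and a fixed $\delta\in(0,1)$, but not on $N$, $T$ or $\sigma$. Subjects 1 and 2 have deterministic signals, and the others are called *regular*.

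We use the following standard facts; see Vershynin (2018) for (F2), and Azaïs and Wschebor (2009) for (F3).

* **(F1)** We have $\bar\Phi(y)\ge ce^{-y^2/2}/(1+|y|)$, and $\bar\Phi(y+\delta)/\bar\Phi(y)$ decreases in $y$. A closed convex set at distance $r$ from the origin has standard normal measure at most $e^{-r^2/2}$. The norm $\chi$ of a standard normal $p$-vector satisfies $P(\chi>R)\le CR^pe^{-R^2/2}$ for $R\ge1$.
* **(F2)** Let $S$ be a sum of independent variables, and let $\lambda>0$ and $0<\varepsilon<1$. If the terms lie in $[0,b]$, then $|S-\mathrm ES|\le\varepsilon\mathrm ES+Cb\lambda/\varepsilon$ with probability at least $1-2e^{-\lambda}$. If they have subexponential norms $b_i$, then $|S-\mathrm ES|\le C\{(\lambda\sum b_i^2)^{1/2}+\lambda\max b_i\}$ with the same probability.
* **(F3)** Let $G$ be a continuous Gaussian field with variance one on a compact metric space. Its maximum has no atoms (Ylvisaker's theorem). It also satisfies $P(\max G>\mathrm E\max G+y)\le e^{-y^2/2}$ for $y>0$ (the Borell–Sudakov–Tsirelson inequality).

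Let $\Sigma(t)=\Gamma(t)+\sigma^2V$, $W(t)=\Sigma(t)^{-1/2}$ and
$$
Z_{ik}=W(t_{ik})\{Y_{ik}-\mu(t_{ik})\}.
$$
The functions $\mu$, $\Sigma$ and $W$ are bounded and $\gamma$-Hölder, uniformly in $\sigma$. Given the times, each $Z_{ik}$ of a regular subject is standard normal.

For fixed $t$, the relation $W(t)\theta=u/\sqrt{s(t,u)^2+\sigma^2}$ is a bijection between unit vectors $\theta$ and directions $u$. An observation $Z$ of a signal $x$ at time $t$ satisfies
$$
\theta^\top Z=\tau z_x(t,u)+\nu\,u^\top\epsilon,\qquad \tau=\frac{s}{\sqrt{s^2+\sigma^2}},\quad \nu=\frac{\sigma}{\sqrt{s^2+\sigma^2}}.\tag{1}
$$
Here $u^\top\epsilon$ is standard normal and is at most $\chi=|V^{-1/2}\epsilon|$. For fixed $\theta$, the function $\nu=\sigma|V^{1/2}W(t)\theta|$ is $\gamma$-Hölder in $t$. Let $\tau_*$ and $\nu_*$ be the values at $s=s_*$, and let $\tau_0=s_*/\sqrt{s_*^2+1}$. Then
$$
\tau\ge\tau_*\ge\tau_0>0,\qquad \nu\le\nu_*\le\sqrt{1-\tau_0^2}<1.
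$$

In Lemmas 1 and 2, the two deterministic signals need only be bounded by $CL$.

**Lemma 1.** *W.h.p., no subject has more than $\ell$ observations in any bin. Moreover,*
$$
\max_{i,k}\frac{|\hat Z_{ik}-Z_{ik}|}{1+|Z_{ik}|}=o_P(1/L).
$$

*Proof.* The number $n_{ij}$ of observations of subject $i$ in bin $j$ is hypergeometric, and $P(n_{ij}\ge r)\le\binom NrN^{-r}\le1/r!$. Since $NT/\lceil\ell\rceil!\to0$, the first claim follows.

Divide $[0,1]$ into $\lceil\sqrt T\rceil$ equal intervals. Each contains at least $cN\sqrt T$ times in expectation, so w.h.p. all contain more than $N$. Every bin then has width at most $2/\sqrt T$.

Condition on times with these two properties, and choose a time $t_j$ in bin $j$. For regular observations in that bin, $Y-\mu(t_j)$ and its outer product have expectations within $O(T^{-\gamma/2})$ of $0$ and $\Sigma(t_j)$. The contribution of subject $i$ to any entry of their sums has subexponential norm $O(n_{ij})$, and $\sum_in_{ij}^2\le N\ell$. By (F2) with $\lambda=2\ell$, the random errors of all bin averages are $O(\ell/\sqrt N)$ w.h.p. Subjects 1 and 2 contribute $O(\ell L^2/N)$ w.h.p.

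All these terms are $o(1/L)$. Hence $\hat\mu_j-\mu(t)$ and $\hat\Sigma_j^{-1/2}-W(t)$ are $o_P(1/L)$, uniformly over the bins and the times in them. ∎

Taking a $\delta/(8L)$-net of the sphere gives a deterministic set $\Theta$ of $O(L^p)$ unit vectors with the following property. W.h.p., each unit vector $\theta$ has a neighbor $\theta'\in\Theta$ such that
$$
|\theta^\top\hat Z_{ik}-\theta'^\top Z_{ik}|\le\delta\quad\text{whenever }|Z_{ik}|\le4L.\tag{2}
$$

**Lemma 2.** *Let $\omega=\ell^3/N+T^{-3}$. W.h.p., all local and global pointwise depths satisfy*
$$
\bar\Phi(|Z_{ik}|+\delta)-\omega\le d_{ik}\le\bar\Phi(|Z_{ik}|-\delta)+\omega.
$$

*Proof.* Put $\delta'=\delta/5$, and take $\Theta$ as in (2) for $\delta'$. Consider the halfspaces $\{z:\theta'^\top z\ge y\}$ with $\theta'\in\Theta$ and $y\in\delta'\mathbb Z\cap[-1,3L]$. Add the set $\{|z|>4L\}$, whose standard normal measure is $O(T^{-8})$.

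Condition on times for which all $n_{ij}\le\ell$, and let one of these sets have measure $q$. Up to $O(\ell)$, the number of $Z$'s from a given bin in that set is a sum of independent variables in $[0,\ell]$ with mean $Nq+O(\ell)$. Apply (F2) with $\lambda=3\ell$ and a union bound. For any fixed $\varepsilon$, w.h.p. all the resulting proportions lie within $\varepsilon q+O(\ell^2/N)$ of $q$.

For small $\varepsilon$, (F1) shows that a shift of $y$ by $\delta'$ absorbs the factor $1\pm\varepsilon$. Using (2), we find that for every bin, every unit $\theta$ and every $0\le y\le2L$, the proportion with $\theta^\top\hat Z\ge y$ lies between
$$
\bar\Phi(y+3\delta')-\omega/2\quad\text{and}\quad\bar\Phi(y-3\delta')+\omega/2.
$$
Averaging over the bins gives the same bounds for the pooled sample.

By affine invariance, the local depth may be computed from the $\hat Z$'s of the bin. Every halfspace containing a point $\hat Z$ contains a halfspace $\{z:\theta^\top z\ge|\hat Z|\}$, and one halfspace of this form contains $\hat Z$. Together with Lemma 1, this proves the claim when $|\hat Z|\le2L$. If $|\hat Z|>2L$, then $|Z|\ge2L-1$, and both the depth and $\bar\Phi(|Z|+\delta)$ are at most $\omega$. ∎

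Since $\log\ell=o(a)$, (F1) also gives
$$
\omega+1/N=o\{\bar\Phi(y)\}\quad\text{whenever }y\le\min\{a-\delta,\ L+O(1)\}.\tag{3}
$$

For a fixed continuous curve $x$, define
$$
H_x(R)=\max_{t,u}\{\tau z_x(t,u)+\nu R\},\qquad R\ge0.
$$
This function is nonnegative, increasing and 1-Lipschitz. By (1), an observation of $x$ satisfies $|Z|\le H_x(\chi)\le C+\nu_*\chi$.

**Lemma 3.** *Consider a subject with signal $x$.*

1) *For each $R\ge1$, there is a deterministic unit $\theta$ with $P\{\theta^\top Z\ge H_x(R)-\delta\}\ge cR^{-C}e^{-R^2/2}$.*

2) *There is a deterministic unit $\theta_0$, depending on $N$, such that w.h.p. $\max_k\theta_0^\top Z_k\ge H_x(L)-\delta$ and $\max_k\chi_k\le L+\delta$. In particular, $\max_k|Z_k|=H_x(L)+o_P(1)$.*

3) *If $R\to\infty$ and $\sigma R\to\eta'\in[0,\infty]$, then $H_x(R)=\nu_*R+\tau_*m_{\eta'}(x)+o(1)$. Also, $m_\zeta(x)\to m_\infty(x)$ as $\zeta\to\infty$.*

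*Proof.* For 1), take a maximizer $(t_0,\theta)$ and keep $\theta$ fixed. The function $\tau z_x=\theta^\top W(t)\{x(t)-\mu(t)\}$ has a modulus of continuity independent of $\theta$ and $\sigma$, and $\nu$ is Hölder. Hence $\tau z_x+\nu R\ge H_x(R)-\delta$ on an interval of length $cR^{-1/\gamma}$. It suffices that the time falls in this interval and that $u^\top\epsilon\ge R$.

For 2), use 1) with $R=L-\delta/2$ and tolerance $\delta/2$. The observations are independent, and $T$ times the resulting probability diverges. Moreover, $TP(\chi>L+\delta)\to0$.

For 3), write $H_x(R)-\nu_*R=\max\{\tau z_x-R(\nu_*-\nu)\}$. If $\eta'<\infty$, then $\sigma\to0$ and $\tau_*\to1$, and the maximand converges uniformly to that of $m_{\eta'}$. If $\eta'=\infty$, the maximum is at least $\tau_*m_\infty(x)$, while $R(\nu_*-\nu)\ge c\sigma R(s-s_*)$. At the maximizers, therefore, $s\to s_*$ and $\tau-\tau_*\to0$. By compactness they approach $\mathcal M$, which gives the matching upper bound. The same argument applies to $m_\zeta$. ∎

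### S.2 Proof of Theorem 1

Fix $\delta\in(0,1)$ with $\tau_0\{m_\eta(x)-m_\eta(x')\}>21\delta$. By Lemma 3, for large $N$,
$$
H_x(R)\ge H_{x'}(R)+20\delta\tag{4}
$$
at $R=L$. If $\eta=\infty$, this also holds along any sequence with $\sigma R\to\infty$.

Put $H'=H_{x'}(L)\le L+O(1)$. By passing to subsequences, we may assume that either $H'\le a-5\delta$ for all $N$, or $H'>a-5\delta$ for all $N$. The second alternative forces $\eta=\infty$ and $a\le L+O(1)$.

**Step 1: both depths when $H'\le a-5\delta$.** By Lemmas 2 and 3, w.h.p.,
$$
\min_kd_{1k}\le\bar\Phi(H'+18\delta)+\omega,\qquad \min_kd_{2k}\ge\bar\Phi(H'+2\delta)-\omega.
$$
The ratio of the two normal tails is bounded away from one, and $\omega$ is negligible by (3). Hence $Y_1\prec Y_2$ w.h.p.

**Step 2: the local depth when $H'>a-5\delta$.** The smallest possible local depth is $1/N$. We show that subject 1 attains it more often than subject 2.

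Since $H_x(L)>a+15\delta$, there is $R\le L-10\delta$ with $H_x(R)=a+5\delta$. Then $\sigma R\to\infty$, so (4) gives $H_{x'}(R+\delta)\le a-14\delta$.

The number of observations of subject 1 with $|Z|\ge a+4\delta$ is binomial. By Lemma 3, its mean satisfies
$$
\lambda_N\ge cTR^{-C}e^{-R^2/2}\ge cL^{-C}e^{5\delta L}\to\infty.
$$
Call such an observation *spoiled* if another observation in its bin has $|Z|>a+\delta$. Given the times, every observation has probability $o(1/N)$ of exceeding $a+\delta$. For regular subjects this is (F1), and for subjects 1 and 2 it follows from $|Z|\le C+\nu_*\chi$. Given the times, an observation of subject 1 is also independent of all other observations. The expected number of spoiled observations is therefore $o(\lambda_N)$.

By Lemma 1 and $a=O(L)$, w.h.p. each unspoiled observation has strictly the largest $|\hat Z|$ in its bin, and so has depth $1/N$. Thus $T\Psi_1(1/N)\ge\lambda_N/2$ w.h.p.

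By Lemma 2 and (3), w.h.p. all observations of subject 2 with $|Z|\le a-14\delta$ have depth greater than $1/N$. Its remaining observations have $\chi>R+\delta$. Their expected number is at most $CTR^pe^{-R^2/2-\delta R}=o(\lambda_N)$. Hence $\Psi_2(1/N)<\Psi_1(1/N)$ w.h.p.

**Step 3: the global depth when $\eta=\infty$.** Put
$$
y=H_x(L)-4\delta,\qquad \alpha=\min(a,\tau_*y),\qquad \beta=\frac{y-\tau_*\alpha}{\nu_*},\qquad \rho^2=\alpha^2+\beta^2.
$$
These quantities split the level $y$ into a signal part $\alpha$ and an error part $\beta$, with the signal part capped at the largest value available among $N$ subjects. We have $\alpha\to\infty$ and $\beta>0$.

Let $\zeta=\sigma(L-\beta)$. Since $\nu/\tau=\sigma/s$, Lemma 3 gives
$$
\alpha-\zeta/s_*=m_\infty(x)-4\delta/\tau_*+o(1).
$$
Thus $\zeta\to\infty$ and $L-\beta\to\infty$. Also $\alpha\le L$ eventually, so $e^{-\rho^2/2}\ge T^{-2}$. For large $N$ and all $(t,u)$,
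$$
\begin{aligned}
\tau\alpha+\nu\beta-(\tau z_{x'}+\nu L)&=\tau(\alpha-\zeta/s-z_{x'})\\
&\ge\tau\{m_\infty(x)-m_\zeta(x')-4\delta/\tau_*+o(1)\}\ge16\delta.
\end{aligned}\tag{5}
$$
The pooled proportion with $|Z|>4L$ is $O_P(T^{-8})$, which is negligible in both bounds below.

*Upper bound for subject 1.* W.h.p., subject 1 has an observation with $\theta_0^\top Z\ge y+3\delta$. By Lemma 1, its depth is at most the pooled proportion with $\theta_0^\top Z\ge y+\delta$, plus $O_P(T^{-8})$.

By path continuity and dominated convergence, the pairs $(t,u)$ can be covered by finitely many compact cells, on each of which $\mathrm E\max z_X\le\delta/2$. By (F3), w.h.p. all regular signals satisfy $\max z_{X_i}\le a+\delta$. On this event, by (1), a regular observation is counted only if the standard normal pair $(z_{X_i},u^\top\epsilon)$ lies in the convex set
$$
\{(v,w):\tau v+\nu w\ge y+\delta,\ v\le a+\delta\}.
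$$
Replacing $v$ by $\min(v,a)$ shows that the squared distance of this set from the origin is at least
$$
\min\{v^2+w^2:\tau v+\nu w\ge y,\ v\le a\}=y^2+\frac{(\tau y-a)_+^2}{\nu^2}.
$$
The right side is smallest at $(\tau,\nu)=(\tau_*,\nu_*)$, where it equals $\rho^2$. By (F1), the probability of the set is at most $e^{-\rho^2/2}$.

An observation of subject 1 or 2 is counted only if $u^\top\epsilon\ge\beta$, because its signal is bounded and $\tau_*\alpha\to\infty$. These two subjects contribute an expected proportion of at most $2N^{-1}\bar\Phi(\beta)\le2e^{-\rho^2/2}$. Markov's inequality now gives
$$
\min_kd_{1k}=O_P(e^{-\rho^2/2}).\tag{6}
$$

*Lower bound for subject 2.* Fix $\theta\in\Theta$, and let $b(\theta)=\max_t(\tau z_{x'}+\nu L)$, attained at $t_\theta$. W.h.p., all observations of subject 2 satisfy $\theta^\top Z\le b(\theta)+\delta$, simultaneously for all $\theta$.

For a regular subject, let $G_i$ be the standard normal value of $z_{X_i}$ at $(t_\theta,\theta)$. Gaussian regression gives
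$$
\theta^\top W(t)\{X_i(t)-\mu(t)\}=r(t)G_i+B_i(t),
$$
where $B_i$ is a centered Gaussian process independent of $G_i$. The function $r$ is $\gamma$-Hölder, is at most one, and equals $\tau$ at $t_\theta$. By (5), there is an interval $J$ of length $c\rho^{-1/\gamma}$ on which $r>0$ and
$$
r(t)(\alpha-\delta)+\nu(t,\theta)(\beta-\delta)\ge b(\theta)+13\delta.
$$

By symmetry, $B_i\ge0$ on at least half of $J$ with probability at least $1/2$. Suppose that this happens and that $G_i\ge\alpha-\delta$. Given the signal, each observation of subject $i$ then independently satisfies $\theta^\top Z\ge b(\theta)+13\delta$ with probability at least
$$
q=c\rho^{-1/\gamma}\bar\Phi(\beta-\delta).
$$
Since $L-\beta\to\infty$ and $\rho=O(L)$, we have $Tq\to\infty$.

Call subject $i$ *good* if it has at least $Tq/2$ such observations. The regular subjects are independently good, each with probability at least $\bar\Phi(\alpha-\delta)/4$. Moreover, $N\bar\Phi(\alpha-\delta)\ge e^{\delta a/2}$ eventually, while $\log|\Theta|=o(a)$. By (F2), w.h.p. there are at least $cN\bar\Phi(\alpha-\delta)$ good subjects for every $\theta\in\Theta$.

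Now take any halfspace containing a normalized observation of subject 2. By (2), it contains all the observations just counted for a neighboring direction in $\Theta$, except possibly those with $|Z|>4L$. Using (F1) and $\alpha+\beta\ge\rho$, we obtain w.h.p.
$$
\min_kd_{2k}\ge c\rho^{-C}e^{\delta\rho}e^{-\rho^2/2}.\tag{7}
$$
Since $\rho\to\infty$, (6) and (7) give $Y_1\prec Y_2$ w.h.p. This completes the proof of part 1).

**Step 4: the depth values.** By (F3), $m_\eta(X_2)\ne m_\eta(x)$ almost surely. Condition on $X_2$ and apply part 1), exchanging the two subjects when necessary. Dominated convergence gives
$$
\mathrm E\big|\mathbf 1(Y_1\prec Y_2)-\mathbf 1\{m_\eta(x)>m_\eta(X_2)\}\big|\to0.
$$
Exchangeability of subjects $2,\dots,N$ and the law of large numbers give the first claim of part 2). For the second, condition on $X_1$ and use dominated convergence and exchangeability again. ∎

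### S.3 Proof of Corollary 1

Part 2) holds because $m_\infty(x)=|z_x(t_*,u_*)|$ and $z_X(t_*,u_*)$ is standard normal.

For part 1), the function $s$ is constant exactly when $\Gamma(t)=s_*^2V$ for all $t$. In that case, or when $\eta=0$, we have $m_\eta=m_0$.

Otherwise, take $(t_*,u_*)\in\mathcal M$ and $(t_1,u_1)\notin\mathcal M$. For $b\ge0$, define
$$
x_b(t)=\mu(t)+b\,\frac{\Gamma(t)u_*}{s(t,u_*)},\qquad x'(t)=\mu(t)+(1-|t-t_1|)\frac{\Gamma(t)u_1}{s(t,u_1)}.
$$
By the Cauchy–Schwarz inequality, $m_0(x_b)=m_\eta(x_b)=b$. Likewise, $z_{x'}\le1$, with equality only at $(t_1,u_1)$. Thus $m_0(x')=1$, while $b:=m_\eta(x')$ lies in $[0,1)$.

It follows that $\mathrm{MFED}_\eta(x')=\mathrm{MFED}_\eta(x_b)$. On the other hand,
$$
\mathrm{MFED}_0(x_b)-\mathrm{MFED}_0(x')=P\{b\le m_0(X)<1\}>0.
$$
Indeed, $m_0(X)$ is a continuous norm of $X-\mu$, and the support of this centered Gaussian element is a nonzero linear space. ∎

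### S.4 Proof of Theorem 2

Condition (C) holds with $\eta=\infty$, and Lemmas 1 and 2 apply. Since $a\ge L$ and $\nu_*<1$, every fixed curve $x'$ satisfies $H_{x'}(L)=\nu_*L+O(1)\le a-5\delta$ eventually. In this situation, Step 1 orders two subjects using only their values of $\max_k|Z_k|$.

Suppose that $\kappa>\nu_*$. Take a maximizer $(t_0,\theta)$ in the definition of $\kappa$, and fix a small $\varepsilon>0$. W.h.p., subject 1 has an observation within $\varepsilon$ of $t_0$ with $u^\top\epsilon\ge(1-\varepsilon)L$. By continuity, this observation has $|Z|\ge(\nu_*+c)L$. Step 1 then places subject 1 before any subject with a fixed signal, and the argument of Step 4 gives limiting depth zero.

Suppose that $\kappa<\nu_*$. Considering both $u$ and $-u$ shows that $\nu\le\kappa$ on $I$. With or without the term $Lh$, w.h.p. all observations of subject 1 in $I$ therefore have
$$
|Z|\le\kappa L+O(1)<H_x(L)-1.
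$$
Outside $I$, the observations do not depend on $h$. Hence $\max_k|Z_{1k}|=H_x(L)+o_P(1)$ by Lemma 3, and Steps 1 and 4 apply unchanged. ∎

### S.5 Proof of Theorem 3

Let $\bar\nu(\theta)=\max_t\nu(t,\theta)$. By compactness, there is $\delta>0$ with $\nu(t,\theta)\le\bar\nu(\theta)-6\delta$ for all $t\in I$ and all unit $\theta$. W.h.p., $\max_k\chi_k\le L+1$. Consequently,
$$
\hat Z_k=\Sigma(t_k)^{-1/2}\epsilon_k+o_P(L)
$$
uniformly in $k$. Thus, w.h.p., every observation in $I$ satisfies $\theta^\top\hat Z_k\le\{\bar\nu(\theta)-5\delta\}L$ for all $\theta$.

For a fixed $\theta$, consider the event
$$
\nu(t_k,\theta)>\bar\nu(\theta)-\delta,\qquad \theta^\top\Sigma(t_k)^{-1/2}\epsilon_k\ge\{\bar\nu(\theta)-2\delta\}L.
$$
It forces $t_k\notin I$. Its probability is at least a constant times $\bar\Phi\{(1-\delta/\max\bar\nu)L\}$. For large $T$, this exceeds $T^{-1+2c}$, with some $c\in(0,1/2)$ independent of $\theta$.

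Split the indices into $\lfloor T^c\rfloor$ groups of size at least $\lfloor T^{1-c}\rfloor$, and fix a finite net of directions. With probability $1-O(T^ce^{-T^c/2})$, the event occurs in every group for every direction of the net. If the net is fine enough, then w.h.p. every group contains, for every unit $\theta$, an observation outside $I$ with $\theta^\top\hat Z_k\ge\{\bar\nu(\theta)-4\delta\}L$.

Comparing support functions shows that, for each group, the convex hull of its observations outside $I$ contains all the observations in $I$. A quasi-concave function attains its minimum over such a hull at one of the generating points. Each group therefore supplies one of the required observations. ∎
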